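\documentclass[smallextended,envcountsect,envcountsame]{svjour3}
\usepackage{amsmath,amssymb,enumitem}

\def\A{\mathcal{A}}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\tto{\rightrightarrows}
\def\gph{\operatorname{gph}}
\def\epi{\operatorname{epi}}
\def\dom{\operatorname{dom}}
\def\cl{\operatorname{cl}}
\def\co{\operatorname{co}}

\title{A characterization of the random multifunctions that are sets of minimizers of smooth, partially convex random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Smooth representation of random multifunctions}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the graph of a random multifunction to be the zero set of a nonnegative $C^\infty$ normal integrand that is convex in the last variable and has derivatives bounded on bounded sets. The integrand can be taken real analytic in that variable outside the graph. The parameter ranges over a separable Banach space with a separating polynomial, and no other separable space is admissible. Under Cesari's property (Q), the result holds over every measurable space, with estimates of optimal growth. This weakens the assumptions and strengthens the conclusions of a theorem of Garrido, P\'erez-Aros and Vilches. As an application, we characterize the increasing limits of smooth, partially convex normal integrands.
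\end{abstract}

\section{Introduction}

A constraint $y\in M(x)$ is easier to penalize, to relax and to differentiate when it is written as $\varphi(x,y)=0$ for a smooth function $\varphi\geq 0$. If the values of $M$ are convex, one wants $\varphi$ to be convex in $y$. If $M$ depends on a random event, one also wants $\varphi$ to depend measurably on it. For a single closed convex subset of a separable Banach space, such a function was constructed by Azagra and Ferrera \cite{AF}. Garrido, P\'erez-Aros and Vilches \cite[Theorem 3.2]{GPV} extended the construction to random multifunctions under three assumptions: the measure space is complete, the parameter $x$ lies in a separable Hilbert space, and $M$ is pseudo-norm-weak upper semicontinuous in $x$. The last one is restrictive for unbounded values, since it already excludes a half-line rotating in the plane. For smooth Banach spaces of parameters, \cite[Remark 3.3]{GPV} gives an integrand of class $C^1$.

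To our knowledge, \cite[Theorem 3.2]{GPV} is still the most general result of this kind. The inverse maximum theorems in \cite{Komiya,CF} produce continuous objective functions, and \cite{AJPT} represents integrands as envelopes of $C^2$ ones. The real analytic constructions in \cite{DFH,Azagra,AS} are aimed at approximating convex bodies and functions, rather than at prescribing a set of minimizers.

In this paper, we replace upper semicontinuity by a local separation property, called (S), which is necessary as well as sufficient (Theorem \ref{main}). The integrand that we obtain is, in addition, real analytic in $y$ outside the graph. This improves the theorem of \cite{AF} even for a single set. For multifunctions with Cesari's property (Q), a class strictly larger than the one in \cite{GPV}, no measure is needed. In that case we recover all the conclusions of \cite[Theorem 3.2]{GPV}, with bounds that no longer grow with $x$. We also show that the admissible parameter spaces are exactly those with a separating polynomial, that completeness cannot be dropped under (S), and that the growth in our estimates is optimal.

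Section \ref{prelim} collects the tools, and Section \ref{mainsec} contains the main theorem. In Section \ref{criteria} we translate property (S) into geometric terms for two classes of multifunctions. Section \ref{sharp} is devoted to sharpness. Sections \ref{approx} and \ref{optim} give applications to approximation and to stochastic programming, and some remarks close the paper.

\section{Mathematical preliminaries}\label{prelim}

Throughout, $Z$ and $X$ are real separable Banach spaces, $\B_r(x)$ is an open ball, $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. Products carry the maximum norm. We put $E:=X^*\times\R$, which is the dual of $X\oplus_1\R$. To a map $p=(a,\alpha)\colon U\subset Z\to E$ we associate the function
$$\ell_p(x,y):=\langle a(x),y\rangle+\alpha(x).$$
For $M\colon Z\tto X$ we write $M(U):=\bigcup_{x\in U}M(x)$. Empty values are allowed.

Let $(\Omega,\A)$ be a measurable space. A multifunction $\Gamma$ from $\Omega$ to a Polish space is \emph{measurable} if $\{\omega:\Gamma(\omega)\cap O\neq\emptyset\}\in\A$ for each open set $O$. As in \cite{GPV}, we call $M\colon\Omega\times Z\tto X$ a \emph{random multifunction} if $\omega\tto\gph M_\omega$ is closed-valued and measurable, where $M_\omega:=M(\omega,\cdot)$. A function $f$ is a \emph{normal integrand} if $\omega\tto\epi f_\omega$ is closed-valued and measurable. This is the case when $f$ is real-valued, measurable in $\omega$ and continuous in the remaining variables. We use the selection theorems of Kuratowski--Ryll-Nardzewski--Castaing and of Yankov--von Neumann--Aumann in the following form (see \cite[Chapter III]{CV}).

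\begin{proposition}\label{selection}
Let $S$ be a Polish space and let $\Gamma\colon\Omega\tto S$ have nonempty values. In each of the following cases, $\Gamma$ has a sequence of measurable selections whose values are dense in $\Gamma(\omega)$ for every $\omega$:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ is measurable and has closed values;
\item $(\Omega,\A,\mu)$ is a complete $\sigma$-finite measure space and $\gph\Gamma\in\A\otimes\mathcal B(S)$.
\end{enumerate}
\end{proposition}

Derivatives are taken in the sense of Fr\'echet. A map on an open set is of class $C_b^\infty$ if it is $C^\infty$ and each of its derivatives of order $j\in\N_0$ is bounded. It is of class $C^\infty_{lb}$ if every point has a neighborhood on which it is $C_b^\infty$. When the domain is finite-dimensional, $C^\infty_{lb}=C^\infty$. The integrands in \cite[Theorem 3.2]{GPV} are $C^\infty_{lb}$, because their derivatives are bounded on bounded sets. We recall Fa\`a di Bruno's formula,
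\begin{equation}\label{faa}
D^k(F\circ G)(z)(h_1,\dots,h_k)=\sum_\pi D^{|\pi|}F(G(z))\Big(\big(D^{|I|}G(z)(h_i)_{i\in I}\big)_{I\in\pi}\Big),
\end{equation}
in which $\pi$ runs over the partitions of $\{1,\dots,k\}$.

A \emph{separating polynomial} on $Z$ is a continuous polynomial $P$ such that $P(0)=0$ and $P\geq1$ on the unit sphere. Hilbert spaces have one, and so do the spaces $L^p$ and $W^{m,p}$ when $p$ is an even integer.

\begin{lemma}\label{bumps}
Let $Z$ have a separating polynomial. There are $C^\infty$ functions $b_m\colon Z\to[0,1]$, $m\in\N$, such that the sets $U_m:=\{b_m>0\}$ form a base of the topology and, for all $j\in\N_0$ and $\varepsilon\in(0,1)$,
\begin{equation}\label{bumpest}
\|D^jb_m(x)\|\leq A_{j,\varepsilon}\,b_m(x)^{1-\varepsilon},
\end{equation}
with $A_{j,\varepsilon}$ independent of $m$ and $x$.
\end{lemma}
\begin{proof}
Take a $C^\infty$ function $\chi\colon\R\to[0,1]$ supported in $[-1/2,1/2]$ with $\chi(0)=1$. Let $\beta:=\chi\circ P$ on $\B_1(0)$ and $\beta:=0$ elsewhere. This function vanishes near the unit sphere, so it is $C_b^\infty$. Put $e(s):=e^{-1/s}$ for $s>0$ and $e(s):=0$ otherwise. On $[0,1]$, each derivative of $e$ is bounded by a multiple of $e(s)^{1-\varepsilon}$. By \eqref{faa}, the function $b:=e\circ\beta$ therefore satisfies $\|D^jb\|\leq A'_{j,\varepsilon}b^{1-\varepsilon}$.

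Let $(b_m)$ enumerate the functions $x\mapsto e(r)\,b((x-z)/r)$, where $1/r\in\N$ and $z$ belongs to a countable dense set. The sets $U_m$ form a base, since $\{b>0\}$ is a bounded open neighborhood of $0$. Finally, $\|D^jb_m\|\leq A'_{j,\varepsilon}\,r^{-j}e(r)^\varepsilon\, b_m^{1-\varepsilon}$, and $r^{-j}e(r)^\varepsilon$ is bounded. \qed
\end{proof}

\section{Random multifunctions as minimizers of smooth, partially convex random functions}\label{mainsec}

We work with two separation properties. The first is due to Cesari (see \cite{Cesari}). In the second, the separating half-space may move with the parameter.

\begin{definition}\label{defQS}
A multifunction $M\colon Z\tto X$ has \emph{property} (Q) if
$$M(x)=\bigcap_{r>0}\cl\co M(\B_r(x))\quad\text{for all }x\in Z.$$
It has the \emph{smooth separation property} (S) if, for every $(\bar x,\bar y)\notin\gph M$, there are an open neighborhood $U$ of $\bar x$ and a $C_b^\infty$ map $p\colon U\to E$ such that
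\begin{equation}\label{sep}
\ell_p(\bar x,\bar y)>0\quad\text{and}\quad \ell_p(x,y)\leq0\ \text{ for all }x\in U,\ y\in M(x).
\end{equation}
\end{definition}

Both properties force the graph to be closed and the values to be convex. By the Hahn--Banach theorem, (Q) says that \eqref{sep} can be achieved with $p$ constant.

The assumption in \cite{GPV} is that $M$ has closed convex values and is \emph{pseudo-norm-weak usc}: if $M(\bar x)\subset\{y^*<\alpha\}$ and $\eta>0$, then $M(U)\subset\{y^*<\alpha+\eta\}$ for some neighborhood $U$ of $\bar x$. Given $\bar y\notin M(\bar x)$, we can choose such $y^*,\alpha,\eta$ with $\langle y^*,\bar y\rangle>\alpha+\eta$. Hence
$$\text{the assumption of \cite{GPV}}\ \Longrightarrow\ \text{(Q)}\ \Longrightarrow\ \text{(S)}.$$
Neither implication can be reversed, even for $M\colon\R\tto\R^2$. The half-line $M(x)=\{(s,xs):s\geq0\}$ has (Q). It is nowhere pseudo-norm-weak usc, because $y_2-\bar xy_1$ vanishes on $M(\bar x)$ and is unbounded above on $M(x)$ for $x>\bar x$. The line $M(x)=\{(s,xs):s\in\R\}$ has (S), with $\ell_p=\pm(y_2-xy_1)$, but $\cl\co M(\B_r(x))=\R^2$ for all $r>0$.

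We can now state the main result.

\begin{theorem}\label{main}
Let $Z$ and $X$ be separable Banach spaces, where $Z$ has a separating polynomial, and let $M\colon\Omega\times Z\tto X$ be a random multifunction. Assume one of the following:
\begin{enumerate}[leftmargin=3em]
\item[$(H_Q)$] $(\Omega,\A)$ is any measurable space, and every $M_\omega$ has property {\rm(Q)};
\item[$(H_S)$] $(\Omega,\A,\mu)$ is complete and $\sigma$-finite, and every $M_\omega$ has property {\rm(S)}.
\end{enumerate}
Then there is a normal integrand $\varphi\colon\Omega\times Z\times X\to[0,+\infty)$ with the following properties for every $\omega\in\Omega$.
\begin{enumerate}[label=(\alph*)]
\item $\gph M_\omega=\{(x,y):\varphi_\omega(x,y)=0\}$.
\item $\varphi_\omega$ is $C^\infty$, and $\varphi_\omega(x,\cdot)$ is real analytic on $X\setminus M_\omega(x)$ for each $x\in Z$.
\item $\varphi_\omega(x,\cdot)$ is convex for each $x\in Z$.
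\item $D_x^2\varphi_\omega(x,y)(h,h)\geq-2L(1+\|y\|)\|h\|^2$, with $L\geq 0$ independent of $\omega,x,y,h$. In particular, $\varphi_\omega(\cdot,y)+L(1+\|y\|)\|\cdot\|^2$ is convex if $Z$ is a Hilbert space.
\item For each $k\in\N$, we have $\|D_y^k\varphi_\omega\|\leq K_k$ on $Z\times X$, where $K_k$ depends only on $k$. Moreover, for all $(x,y)$,
\begin{align}
\|D^k\varphi_\omega(x,y)\|&\leq C_k\,(1+\|y\|)&&\text{under }(H_Q),\label{estQ}\\
\|D^k\varphi_\omega(x,y)\|&\leq C_k(\omega)\,(1+\|y\|)^k&&\text{under }(H_S).\label{estS}
\end{align}
In \eqref{estQ}, $C_k$ depends only on $k$ and $Z$. In \eqref{estS}, $C_k(\cdot)$ is finite everywhere and constant outside a null set.
\item $\varphi_\omega(x_i,y_i)\to\varphi_\omega(x,y)$ for all sequences $x_i\to x$ and $y_i\rightharpoonup y$.
\end{enumerate}
Conversely, suppose that $\gph M_\omega$ is the zero set of a nonnegative function that is convex in $y$ and of class $C^\infty_{lb}$ (or merely $C^\infty$, if $\dim Z<\infty$). Then $M_\omega$ has property {\rm(S)}. Thus, over a complete $\sigma$-finite measure space, an integrand as above exists if and only if every $M_\omega$ has property {\rm(S)}.
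\end{theorem}

\begin{proof}
Like \cite{AF,GPV}, we begin by describing the graph through countably many inequalities. Let $b_m$ and $U_m$ be as in Lemma \ref{bumps}. We look for maps $p_n\colon\Omega\times Z\to E$, $n\in\N$, of class $C^\infty$ in $x$, such that the functions $t_n(\omega,x,y):=\ell_{p_n(\omega,\cdot)}(x,y)$ satisfy:
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $t_n(\cdot,x,y)$ is measurable for all $n,x,y$;
\item $\gph M_\omega=\{(x,y):t_n(\omega,x,y)\leq0\text{ for all }n\}$ for all $\omega$;
\item $\sup_{n,x}\|D_x^jp_n(\omega,x)\|\leq B_j(\omega)<\infty$ for all $j\in\N_0$ and all $\omega$, where $B_0\equiv1$ and $B_2$ is constant.
\end{enumerate}
Claims 1--3 produce these maps, and Claim 4 provides the function used to combine them.

\medskip\noindent{\bf Claim 1:} \emph{Under $(H_Q)$, conditions {\rm(T1)--(T3)} hold for maps of the form $p_n(\omega,x)=b_{m(n)}(x)\,q_n(\omega)$ with $q_n(\omega)\in E$ and $\|q_n(\omega)\|\leq1$.}

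\noindent\emph{Proof of Claim 1}: Fix $m\in\N$ and a point $v$ of a countable dense set $X_0\subset X$. The set $\cl M_\omega(U_m)$ meets an open set $O$ exactly when $\gph M_\omega$ meets $U_m\times O$. Hence $\Omega_m:=\{\omega:M_\omega(U_m)\neq\emptyset\}$ is measurable, and on $\Omega_m$ Proposition \ref{selection}(i) gives a dense sequence $(y_i)$ of measurable selections of $\omega\tto\cl M_\omega(U_m)$. Taking rational convex combinations of the $y_i$, we see that $\delta(\omega):=d(v,\cl\co M_\omega(U_m))$ is measurable on $\Omega_m$.

Let $S$ be the closed unit ball of $X^*$ with the weak$^*$ topology, a compact metrizable space. For $\omega\in\Omega_m$, define
$$\Gamma(\omega):=\{a\in S:\langle a,y_i(\omega)-v\rangle+\delta(\omega)\leq0\text{ for all }i\}.$$
This set is closed. It contains $0$ if $\delta(\omega)=0$. Otherwise it is nonempty because $\cl\co M_\omega(U_m)$ can be separated from $\B_{\delta(\omega)}(v)$. If $F\subset S$ is closed and nonempty, with a countable dense subset $F_0$, then compactness yields
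$$\Gamma(\omega)\cap F\neq\emptyset\iff\sup_{N}\,\inf_{a\in F_0}\,\max_{i\leq N}\,\langle a,y_i(\omega)-v\rangle+\delta(\omega)\leq0.$$
Open subsets of $S$ are countable unions of closed sets, so $\Gamma$ is measurable and has a measurable selection $a(\cdot)$. Set
$$q_{m,v}(\omega):=\frac{\big(a(\omega),\ \delta(\omega)-\langle a(\omega),v\rangle\big)}{1+\|v\|+\delta(\omega)}\ \text{ on }\Omega_m,\qquad q_{m,v}(\omega):=(0,1)\ \text{ elsewhere},$$
and let $(p_n)$ enumerate the maps $b_m\,q_{m,v}$. Then (T1) and (T3) hold, and every $t_n(\omega,\cdot,\cdot)$ is nonpositive on $\gph M_\omega$.

Let $y\notin M_\omega(x)$. By (Q), there is $m$ with $x\in U_m$ and $y\notin C:=\cl\co M_\omega(U_m)$. If $C=\emptyset$, take any $v$. Otherwise take $v\in X_0$ with $\|y-v\|<d(y,C)/2$, so that $\delta(\omega)>\|y-v\|$. In both cases, the function $t_n$ indexed by $(m,v)$ is positive at $(\omega,x,y)$. This proves (T2).

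\medskip\noindent{\bf Claim 2:} \emph{The set
$$\mathcal S:=\big\{(\nu,p)\in\N^{\N_0}\times C_b^\infty(Z,E):\ \sup\nolimits_x\|D^jp(x)\|\leq\nu_j\text{ for all }j\in\N_0\big\}$$
has a Polish topology for which each $\nu_j$ is continuous and $(\nu,p,z)\mapsto\ell_p(z)$ is continuous on $\mathcal S\times(Z\times X)$.}

\noindent\emph{Proof of Claim 2}: Let $\Delta\subset Z\times X$ be countable and dense. We give $\mathcal S$ the topology induced by the injection $(\nu,p)\mapsto(\nu,\ell_p|_\Delta)$ into the Polish space $\N^{\N_0}\times\R^\Delta$, and we check that the image is closed.

Suppose that $(\nu^i,\ell_{p^i}|_\Delta)\to(\nu,\xi)$. For each $j$, we have $\nu^i_j=\nu_j$ for large $i$. Fix a free ultrafilter on $\N$, and let $P_j(x)(h_1,\dots,h_j)$ be the weak$^*$ limit of $D^jp^i(x)(h_1,\dots,h_j)$ along it. Then $P_j(x)$ is $j$-linear and has norm at most $\nu_j$. Taylor's inequality for $D^jp^i$ and the weak$^*$ lower semicontinuity of the norm give
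$$\|P_j(x+h)-P_j(x)-P_{j+1}(x)(h,\cdot)\|\leq\tfrac12\nu_{j+2}\|h\|^2.$$
Thus $p:=P_0$ satisfies $D^jp=P_j$ for all $j$. Consequently $(\nu,p)\in\mathcal S$, and its image is $(\nu,\xi)$.

On a bounded set, $\ell_p$ has a Lipschitz constant depending only on that set and on $\nu_0,\nu_1$, which are locally constant on $\mathcal S$. Together with the density of $\Delta$, this gives the joint continuity.

\medskip\noindent{\bf Claim 3:} \emph{Under $(H_S)$, conditions {\rm(T1)--(T3)} can be satisfied with all the $B_j$ constant outside a null set.}

\noindent\emph{Proof of Claim 3}: Let
$$\Gamma(\omega):=\{(\nu,p)\in\mathcal S:\ell_p\leq0\text{ on }\gph M_\omega\},$$
which contains the pairs $(\nu,0)$. On the measurable set where $\gph M_\omega=\emptyset$, we have $\Gamma(\omega)=\mathcal S$. On its complement, take a dense sequence $(z_i)$ of measurable selections of $\omega\tto\gph M_\omega$. There $\Gamma$ is defined by the inequalities $\ell_p(z_i(\omega))\leq0$, $i\in\N$. By Claim 2, $\gph\Gamma$ is measurable, so Proposition \ref{selection}(ii) gives a dense sequence $(\nu^n,\tilde p_n)$ of measurable selections of $\Gamma$.

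Let $(\bar x,\bar y)\notin\gph M_\omega$, and take $U$ and $p$ as in \eqref{sep}. Choose $m$ with $\bar x\in U_m$ and $\cl U_m\subset U$. The map $b_mp$, extended by zero, is $C_b^\infty$ on $Z$. It shows that $\Gamma(\omega)$ meets the open set $\{(\nu,p')\in\mathcal S:\ell_{p'}(\bar x,\bar y)>0\}$. Hence $\ell_{\tilde p_n(\omega)}(\bar x,\bar y)>0$ for some $n$. So the maps $\tilde p_n$ satisfy (T1) and (T2), and this remains true after multiplication by positive measurable functions of $\omega$.

It remains to normalize. Define the measurable functions
$$c_n:=\max_{j\leq n+1}\nu^n_j,\qquad \beta_j:=\max\Big\{1,\ \sup_n\frac{\nu^n_j}{c_n}\Big\}.$$
Since $\nu^n_j\leq c_n$ for $n\geq j-1$, each $\beta_j$ is finite, and $\beta_0=\beta_1=\beta_2=1$. Let $\mu'$ be a finite measure with the same null sets as $\mu$. Choose numbers $\bar B_j\geq1$, equal to $1$ for $j\leq2$, with $\mu'(\beta_j>\bar B_j)\leq2^{-j}$. By the Borel--Cantelli lemma, $\kappa:=\sup_j\beta_j/\bar B_j\geq 1$ is finite almost everywhere. Where $\kappa<\infty$, put $p_n:=\tilde p_n/(\kappa c_n)$ and $B_j:=\bar B_j$. Elsewhere, put $p_n:=\tilde p_n/c_n$ and $B_j:=\beta_j$. Then (T3) holds.

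\medskip\noindent{\bf Claim 4:} \emph{There is a convex $C^\infty$ function $\Phi\colon\ell_\infty\to[0,+\infty)$ that vanishes exactly on the cone $\{t:t_n\leq0\text{ for all }n\}$, is real analytic outside this cone, and satisfies
\begin{equation}\label{lip}
|\Phi(t)-\Phi(t')|\leq\sum_n2^{-n}|t_n-t'_n|.
\end{equation}
Moreover, there are constants $K_k$, $k\in\N$, and numbers $1\leq r(t)\leq\max\{1,\|t\|\}$ such that
\begin{equation}\label{weighted}
|D^k\Phi(t)(h^1,\dots,h^k)|\leq K_k\,r(t)\prod_{i=1}^k\sup_n\frac{|h^i_n|}{r(t)+|t_n|}.
\end{equation}
In particular, $\|D^k\Phi\|\leq K_k$.}

\noindent\emph{Proof of Claim 4}: In place of the series used in \cite{AF,GPV}, we take an implicitly defined gauge. Gauges of this type are a known source of analytic norms (see \cite{DFH}). Let
$$\psi(s,\lambda):=s+\sqrt{s^2+\lambda^2},\qquad T(t,\lambda):=\sum_{n\geq1}2^{-n-2}\psi(t_n,\lambda).$$
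The function $T$ is nonnegative and sublinear on $\ell_\infty\times\R$, and
$$|T(t,\lambda)-T(t',\lambda')|\leq\tfrac12\sum_n2^{-n}|t_n-t_n'|+\tfrac14|\lambda-\lambda'|.$$
So $T(t,\cdot)$ has a unique fixed point $\rho(t)\geq0$, and $\rho$ satisfies \eqref{lip}. The epigraph of $\rho$ is the convex cone $\{(t,\lambda):T(t,\lambda)\leq\lambda\}$, so $\rho$ is sublinear. Also, $\rho(t)=0$ if and only if $T(t,0)=0$, that is, if and only if $t_n\leq0$ for all $n$.

Let $\theta(s):=se^{-1/s}$ for $s>0$ and $\theta(0):=0$. This function is convex, increasing and $1$-Lipschitz. Hence $\Phi:=\theta\circ\rho$ is convex, has the required zero set and satisfies \eqref{lip}.

To estimate the derivatives, we extend $\rho$ to complex arguments. Let $s\in\R$ and $N:=\sqrt{1+s^2}$. For complex $\eta,\lambda$ with $|\eta|\leq N/40$ and $|\lambda-1|\leq1/8$, we have
$$|(s+\eta)^2+\lambda^2-N^2|\leq N^2/2.$$
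Thus the principal square root $R$ of $(s+\eta)^2+\lambda^2$ is holomorphic near this set, and $|R|\geq N/\sqrt2$ on it. From $\partial_\lambda\psi=\lambda/R$ and $\partial_s\psi=\psi/R$, we obtain
\begin{equation}\label{complex}
\begin{aligned}
|\partial_\lambda\psi(s+\eta,\lambda)|&\leq2,\\
|\psi(s+\eta,1)-\psi(s,1)|&\leq(e^{1/20}-1)\,\psi(s,1)\leq\tfrac1{16}\psi(s,1).
\end{aligned}
\end{equation}

Fix $t$ with $\rho:=\rho(t)>0$, and consider the isomorphism of $\ell_\infty$ given by $(Ju)_n:=\sqrt{\rho^2+t_n^2}\,u_n$. Assume first that $\rho=1$, so that $T(t,1)=1$. Let $u$ be a complex sequence with $\|u\|<1/40$. By \eqref{complex}, the map $T(t+Ju,\cdot)$ is $\frac12$-Lipschitz on the disc $|\lambda-1|\leq1/8$. It sends this disc into itself, because
$$|T(t+Ju,\lambda)-1|\leq\tfrac12|\lambda-1|+\tfrac1{16}T(t,1)\leq\tfrac18.$$
Its iterates starting from $\lambda=1$ are holomorphic in $u$ and converge uniformly. For real $u$, their limit is $\rho(t+Ju)$.

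By homogeneity, for any $\rho>0$ the function $u\mapsto\rho(t+Ju)$ extends holomorphically to $\|u\|<1/40$, with values in the disc $|\lambda-\rho|\leq\rho/8$. On that disc, $\operatorname{Re}(1/\lambda)\geq1/(2\rho)$. Therefore $u\mapsto\Phi(t+Ju)$ has a holomorphic extension bounded by $2\rho e^{-1/(2\rho)}$. In particular, $\Phi$ is real analytic near $t$. We apply Cauchy's inequality to this extension along $k$ unit directions, on the polydisc of radius $1/(40k)$. Since $\sqrt{\rho^2+t_n^2}\geq(\rho+|t_n|)/2$, we get
\begin{equation}\label{cauchy}
|D^k\Phi(t)(h^1,\dots,h^k)|\leq2(80k)^k\rho\, e^{-1/(2\rho)}\prod_{i=1}^k\sup_n\frac{|h_n^i|}{\rho+|t_n|}.
\end{equation}

It follows that, for each $k\in\N_0$, the norm $\|D^k\Phi(t)\|$ is bounded on $\{\rho>0\}$ by a constant times $\rho(t)^2$. Moreover, $\rho(t)\leq\|t-t^0\|$ whenever $\rho(t^0)=0$. So $D^k\Phi$, extended by zero to $\{\rho=0\}$, has derivative zero at every point of that set. By induction, $\Phi$ is $C^\infty$.

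Finally, put $r(t):=\max\{1,\rho(t)\}$. For $\rho\geq1$, \eqref{weighted} follows at once from \eqref{cauchy}. For $0<\rho<1$, it follows from \eqref{cauchy}, the inequality $\rho+|t_n|\geq\rho(1+|t_n|)$ and the boundedness of $\rho^{1-k}e^{-1/(2\rho)}$. For $\rho=0$ it is trivial.

\medskip\noindent{\bf Claim 5:} \emph{Let $t_\omega(x,y):=(t_n(\omega,x,y))_n$. Then $\varphi_\omega:=\Phi\circ t_\omega$ defines a normal integrand satisfying (a)--(f).}

\noindent\emph{Proof of Claim 5}: Write $Y:=1+\|y\|$. By (T3), for all $n,j\in\N$,
\begin{equation}\label{tn}
|t_n|\leq Y,\qquad\|D^jt_n\|\leq B_j(\omega)Y+jB_{j-1}(\omega),
\end{equation}
where derivatives are taken in $(x,y)$. These bounds are uniform in $n$. Hence, by Taylor's inequality, $t_\omega\colon Z\times X\to\ell_\infty$ is $C^\infty$ and can be differentiated coordinatewise. It is affine in $y$, with $\|D_yt_\omega\|\leq1$. Now (T2) and Claim 4 give (a), (b), (c) and $\|D_y^k\varphi_\omega\|\leq K_k$.

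By \eqref{lip}, $\Phi(t)=\lim_N\Phi(t_1,\dots,t_N,0,0,\dots)$. So (T1) shows that $\varphi$ is measurable in $\omega$, and hence a normal integrand. In the situation of (f), the sequence $t_\omega(x_i,y_i)$ is bounded and converges coordinatewise to $t_\omega(x,y)$. Thus (f) also follows from \eqref{lip}.

Since $\Phi$ is convex and $1$-Lipschitz,
$$D_x^2\varphi_\omega(h,h)\geq D\Phi(t_\omega)\big(D_x^2t_\omega(h,h)\big)\geq-B_2Y\|h\|^2,$$
which is (d). Estimate \eqref{estS} follows from \eqref{faa}, \eqref{tn}, Claim 3 and the bounds $\|D^j\Phi\|\leq K_j$.

To prove \eqref{estQ}, assume $(H_Q)$, fix $k$ and put $\varepsilon:=1/(k+1)$. Below, $C$ denotes constants depending only on $k$ and $Z$. By Claim 1, $t_n=b_m(x)\,l(y)$, where $l$ is affine, $|l(y)|\leq Y$ and $\|Dl\|\leq1$. For $1\leq j\leq k$, \eqref{bumpest} gives
$$\|D^jt_n\|\leq C\big(b_m^{1-\varepsilon}|l|+1\big)\leq C\big(|t_n|^{1-\varepsilon}Y^\varepsilon+1\big).$$
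Let $r:=r(t_\omega(x,y))$, so that $1\leq r\leq Y$. As $|t_n|^{1-\varepsilon}r^\varepsilon\leq r+|t_n|$, we have
$$\sup_n\frac{\|D^jt_n\|}{r+|t_n|}\leq C\,(Y/r)^\varepsilon.$$
By \eqref{weighted}, each term of \eqref{faa} is then bounded, on unit vectors, by $Cr(Y/r)^{k\varepsilon}\leq CY$.

\medskip\noindent{\bf Claim 6:} \emph{The converse holds.}

\noindent\emph{Proof of Claim 6}: Let $\phi$ be the given function and let $(\bar x,\bar y)\notin\gph M_\omega$. Define $p\colon Z\to E$ by
\begin{equation}\label{tangent}
\ell_p(x,y)=\phi(x,\bar y)+\langle D_y\phi(x,\bar y),y-\bar y\rangle.
\end{equation}
This map is $C_b^\infty$ near $\bar x$. Convexity gives $\ell_p\leq\phi$, with equality at $(\bar x,\bar y)$. Hence \eqref{sep} holds. \qed
\end{proof}

\begin{remark}
Assumption $(H_S)$ asks for no measurability or uniformity of the separating maps with respect to $\omega$. Thus, over a complete $\sigma$-finite measure space, if each $M_\omega$ has its own representation of class $C^\infty_{lb}$, convex in $y$, then $M$ has a measurable one satisfying (a)--(f).
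\end{remark}

The next result sharpens \cite[Theorem 1]{AF} and \cite[Corollaries 3.4 and 3.5]{GPV}.

\begin{corollary}
Let $(\Omega,\A)$ be any measurable space.
\begin{enumerate}[label=(\roman*)]
\item If $C\colon\Omega\tto X$ is measurable with closed convex values, there is a convex $C^\infty$ normal integrand $\varphi\geq0$ such that $\varphi_\omega$ vanishes exactly on $C(\omega)$, is real analytic outside $C(\omega)$, and satisfies $\|D^k\varphi_\omega\|\leq K_k$ for all $k\in\N$.
\item If $Z$ has a separating polynomial and $F\colon\Omega\tto Z$ is measurable with closed values, there is a $C^\infty$ normal integrand $\varphi\geq0$ such that $\varphi_\omega$ vanishes exactly on $F(\omega)$ and satisfies $\|D^k\varphi_\omega\|\leq C_k$ for all $k\in\N$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $Z=\{0\}$ and $\gph M_\omega=\{0\}\times C(\omega)$. For (ii), take $X=\{0\}$ and $\gph M_\omega=F(\omega)\times\{0\}$. In both cases $(H_Q)$ holds. \qed
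\end{proof}

\section{Geometric criteria for the smooth separation property}\label{criteria}

In this section, $Z$ has a separating polynomial. We first identify a class on which (S) reduces to (Q). It contains all locally bounded multifunctions, as one sees by taking $e^*=0$ below.

\begin{proposition}\label{bounded}
Let $M\colon Z\tto X$. Suppose that each point of $Z$ has a neighborhood $V$ for which there are $e^*\in X^*$ and $c\in\R$ with $1+\|y\|\leq\langle e^*,y\rangle+c$ on $M(V)$. Then the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $M$ has property {\rm(Q)};
\item $M$ has property {\rm(S)};
\item $\gph M$ is the zero set of a nonnegative $C^1$ function that is convex in $y$.
\end{enumerate}
\end{proposition}
\begin{proof}
In view of Theorem \ref{main}, only (iii)$\Rightarrow$(i) needs a proof. Let $\bar y\notin M(\bar x)$, and take $e^*$ and $c$ corresponding to $\bar x$. The map $p$ in \eqref{tangent} is continuous. Hence, given $\varepsilon>0$, for all $x$ near $\bar x$ and all $y\in M(x)$,
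$$\ell_p(\bar x,y)\leq\ell_p(x,y)+\varepsilon(1+\|y\|)\leq\varepsilon(\langle e^*,y\rangle+c).$$
For small $\varepsilon$, the affine function $\ell_p(\bar x,\cdot)-\varepsilon(\langle e^*,\cdot\rangle+c)$ is positive at $\bar y$. So \eqref{sep} holds with a constant map. \qed
\end{proof}

When the values contain lines, smoothness of their directions comes into play. For a nonempty closed convex set $C\subset\R^d$, we denote by $C^\infty$ its recession cone, so that $C^\infty\cap(-C^\infty)$ is its lineality space. The case without lines in the next theorem is a counterpart of classical criteria for convex integrands (see \cite{Cesari,GM}).

\begin{theorem}\label{finite}
Let $M\colon Z\tto\R^d$ have closed graph and nonempty convex values. Suppose that the lineality space $L(x)$ of $M(x)$ has constant dimension, and let $\Pi(x)$ be the orthogonal projection onto $L(x)$. Then $M$ has property {\rm(S)} if and only if both of the following hold:
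\begin{enumerate}[label=(\roman*)]
\item $\Pi$ is of class $C^\infty_{lb}$;
\item if $x_i\to\bar x$, $y_i\in M(x_i)$, $\lambda_i\to0^+$ and $\lambda_iy_i\to v$, then $v\in M(\bar x)^\infty$.
\end{enumerate}
If no value contains a line, then {\rm(S)}, {\rm(Q)} and (ii) are equivalent. Condition (ii) holds whenever $d(0,M(\cdot))$ is locally bounded.
\end{theorem}
\begin{proof}
Assume (S), and let $v\notin M(\bar x)^\infty$. Pick $y\in M(\bar x)$ and $s>0$ with $y+sv\notin M(\bar x)$. If $p=(a,\alpha)$ satisfies \eqref{sep} at $(\bar x,y+sv)$, then $\langle a(\bar x),v\rangle>0$. If $v$ were a limit as in (ii), the inequalities $\lambda_i\ell_p(x_i,y_i)\leq0$ would give $\langle a(\bar x),v\rangle\leq0$. This proves (ii).

Next, each such map satisfies $a(x)\in L(x)^\perp$ near $\bar x$, because $a(x)$ is bounded above on $M(x)$. If $v\notin L(\bar x)$, then $v$ or $-v$ lies outside $M(\bar x)^\infty$, so $\langle a(\bar x),v\rangle\neq0$ for one of these maps. Thus the vectors $a(\bar x)$ span $L(\bar x)^\perp$. Choose maps whose values at $\bar x$ form a basis of this space, and take them as the columns of a matrix $A(x)$. Since the dimension is constant, $I-\Pi=A(A^\top A)^{-1}A^\top$ near $\bar x$. This gives (i), which is trivial if $L(\bar x)=\R^d$.

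Conversely, assume (i) and (ii), and let $\bar y\notin M(\bar x)$. The closed convex cone
$$K:=\{(\lambda y,\lambda):\lambda>0,\ y\in M(\bar x)\}\cup\big(M(\bar x)^\infty\times\{0\}\big)$$
does not contain $(\bar y,1)$, and its polar $K^\circ$ spans $W:=L(\bar x)^\perp\times\R$. Choose $p_0$ in the relative interior of $K^\circ$ with $\langle p_0,(\bar y,1)\rangle>0$. For $0\neq u\in K\cap W$, we have $p_0+\varepsilon u\in K^\circ$ for small $\varepsilon>0$, and so $\langle p_0,u\rangle<0$.

Let $p(x)$ be the orthogonal projection of $p_0$ onto $L(x)^\perp\times\R$. Then $p$ is $C_b^\infty$ near $\bar x$, and $p(\bar x)=p_0$. If \eqref{sep} failed on every neighborhood of $\bar x$, there would be $x_i\to\bar x$ and $y_i\in M(x_i)\cap L(x_i)^\perp$ with $\langle p_0,(y_i,1)\rangle>0$. A subsequence of $(y_i,1)/\|(y_i,1)\|$ converges to a unit vector $u\in W$ with $\langle p_0,u\rangle\geq0$. The closedness of the graph and (ii) give $u\in K$, a contradiction. So (S) holds. When $L\equiv\{0\}$, the map $p$ is constant, and (Q) holds.

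Finally, let $d(0,M(\cdot))$ be locally bounded, and take sequences as in (ii). After passing to a subsequence, there are $z_i\in M(x_i)$ converging to some $z\in M(\bar x)$. For $s>0$ and large $i$, the point $(1-s\lambda_i)z_i+s\lambda_iy_i$ belongs to $M(x_i)$. Its limit $z+sv$ lies in $M(\bar x)$, so $v\in M(\bar x)^\infty$. \qed
\end{proof}

\begin{remark}
In general, no continuity property can characterize representability, since the question contains the $C^\infty$ Whitney extension problem. Let $F\subset\R^n$ be closed and $f\colon F\to\R$. Put $M(x):=\{y\in\R^2:y_2=f(x)y_1\}$ on $F$ and $M(x):=\{0\}$ elsewhere. Then $M$ has (S) if and only if $f$ extends to a $C^\infty$ function on $\R^n$. Indeed, an extension $\tilde f$ provides the separating functions $\pm(y_2-\tilde f(x)y_1)$ at points over $F$, and constant maps suffice at the other points. Conversely, if $p=(a,\alpha)$ satisfies \eqref{sep} at $(\bar x,(0,1))$ with $\bar x\in F$, then $a_2(\bar x)>0$ and $f=-a_1/a_2$ on $F$ near $\bar x$. A partition of unity glues these local extensions.
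\end{remark}

\section{Sharpness of the assumptions and of the estimates}\label{sharp}

We start with the parameter space. The argument combines a standard use of shrinking balls with two known theorems. By Wells \cite{Wells}, no nonzero $C^1$ function on $c_0$ has bounded support and uniformly continuous derivative. By Deville \cite{Deville}, a Banach space that contains no isomorphic copy of $c_0$ and carries a nonzero $C^\infty$ function with bounded support has a separating polynomial.

\begin{theorem}
A separable Banach space $Z$ has a separating polynomial if and only if the graph of every usc multifunction $M\colon Z\tto\R$ with nonempty compact convex values is the zero set of a $C^\infty$ function.
\end{theorem}
\begin{proof}
Such multifunctions have (Q), so Theorem \ref{main} gives one implication. For the other, we may take a unit vector $z\in Z$. Let $V_i:=\B_{4^{-i-1}}(4^{-i}z)$, $i\in\N$. Put $M(x):=\{0\}$ on $\bigcup_iV_i$ and $M(x):=[0,1]$ elsewhere. This multifunction is usc. If $\gph M$ is the zero set of a $C^\infty$ function $\varphi$, then $g:=\varphi(\cdot,1)$ is nonzero exactly on $\bigcup_iV_i$.

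Each $V_i$ is at positive distance from the union of the others, so $g_i:=g\mathbf 1_{V_i}$ is $C^\infty$. Since $D^2g$ is bounded near $0$, the derivative $Dg_i$ is Lipschitz for large $i$. Restricting $g_i$ to affine subspaces through the center of $V_i$ and using Wells' theorem, we see that $Z$ contains no copy of $c_0$. Deville's theorem now applies. \qed
\end{proof}

The next result shows that the difference between the measurability assumptions in $(H_Q)$ and $(H_S)$ is unavoidable.

\begin{theorem}\label{borel}
Let $\Omega=\N^\N$ with its Borel $\sigma$-algebra. There is a random multifunction $M\colon\Omega\times\R\tto\ell_2$ such that every $M_\omega$ has property {\rm(S)}, but no function $\varphi\geq0$ that is Borel in $\omega$ and $C^\infty$ in $(x,y)$ satisfies (a) and (c) of Theorem \ref{main} for all $\omega$.
\end{theorem}
\begin{proof}
There is a closed set $F\subset\Omega\times\N^\N$ that projects onto $\Omega$ and contains the graph of no Borel map $\Omega\to\N^\N$ (see \cite[Section 18]{Kechris}). Let $\Sigma$ be the set of finite sequences in $\N$. We write $o$ for the empty sequence, $si$ for $s$ followed by $i$, and $\gamma|k$ for the first $k$ terms of $\gamma$. Put
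$$T_\omega:=\{\gamma|k:\ k\in\N_0,\ (\omega',\gamma)\in F\text{ for some }\omega'\text{ with }\omega'|k=\omega|k\}.$$
The sets $\{\omega:s\in T_\omega\}$ are clopen. Since $F$ is closed, $(\omega,\gamma)\in F$ if and only if $\gamma|k\in T_\omega$ for all $k$.

Let $X:=\ell_2(\Sigma)$, with canonical basis $(e_s)$, and let $v_s(\omega):=\sum_{i:\,si\in T_\omega}2^{-i}e_{si}$. Take a sequence $(s_m)_{m\in\N}$ in which each element of $\Sigma$ occurs infinitely often, and put $x_m:=2^{-m}$. Define
$$M_\omega(x_m):=\{2^me_o+\tau(v_{s_m}(\omega)-x_me_{s_m}):\tau\geq0\},$$
and $M_\omega(x):=\emptyset$ for all other $x$. For an $X$-valued function $g$ with coordinates $g_s$, the inequality $1-\langle g(x_m),y\rangle\leq0$ holds on $M_\omega(x_m)$ if and only if
\begin{equation}\label{tree}
g_o(x_m)\geq x_m\quad\text{and}\quad\langle g(x_m),v_{s_m}(\omega)\rangle\geq x_m\,g_{s_m}(x_m).
\end{equation}

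\noindent{\bf Claim 1:} \emph{Every $M_\omega$ has property {\rm(S)}, and $M$ is a random multifunction.}

\noindent\emph{Proof of Claim 1}: Constant maps give \eqref{sep} when $\bar x\neq0$. For $\bar x=0$, it suffices to find $g\in C^\infty(\R,X)$ with $g(0)=0$ that satisfies \eqref{tree} for large $m$.

Take $\gamma$ with $(\omega,\gamma)\in F$, and put $c_0:=1$ and $c_k:=2^{\gamma_1+\dots+\gamma_k}$. Let $\chi\geq0$ be a $C^\infty$ function supported in $[1/2,2]$ with $\sum_{m\in\mathbb Z}\chi(2^mx)=1$ for $x>0$. In particular, $\chi(1)=1$. For positive integers $N_0<N_1<\cdots$, define
$$I_k:=\{m\geq N_k:\ m\geq N_{k+1}\text{ or }s_m\neq\gamma|k\},\qquad g_{\gamma|k}(x):=c_kx^{k+1}\sum_{m\in I_k}\chi(2^m|x|),$$
and let the other coordinates of $g$ be zero. The last sum equals $1$ for small $x\neq0$ and vanishes for $|x|\geq2^{1-N_k}$. Its $j$-th derivative is bounded by $|x|^{-j}$ times a constant depending only on $j$ and $\chi$. Hence $g_{\gamma|k}$ is $C^\infty$, and its derivatives of order at most $k$ are bounded by $A_kc_k2^{-N_k}$, where $A_k$ depends only on $k$ and $\chi$. Choose $N_k$ so that this number is at most $2^{-k}$. Then $g\in C^\infty(\R,X)$ and $g(0)=0$.

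For $m\geq N_1$, we have $g_o(x_m)=x_m$. The second inequality in \eqref{tree} is trivial unless $s_m=\gamma|k$ and $m\in I_k$ for some $k$. In that case $m\geq N_{k+1}$ and $s_m\neq\gamma|(k+1)$. So $m\in I_{k+1}$, and both sides equal $c_kx_m^{k+2}$.

Thus $M_\omega$ has (S), and in particular its graph is closed. The rational values of $\tau$ give a countable dense family of Borel selections of $\omega\tto\gph M_\omega$, which is therefore measurable.

\medskip\noindent{\bf Claim 2:} \emph{There is no function $\varphi$ as in the statement.}

\noindent\emph{Proof of Claim 2}: Suppose that there is one. For each $\omega$, the map $g(x):=-D_y\varphi_\omega(x,0)/\varphi_\omega(x,0)$ is $C^\infty$ near $0$. By convexity, it satisfies \eqref{tree} for large $m$. The numbers $g_s^{(j)}(0)$ are rational expressions in partial derivatives of $\varphi_\omega$ at the origin, so they are Borel functions of $\omega$.

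Call a smooth real function near $0$ \emph{good} if its Taylor series at $0$ is nonzero and the first nonzero coefficient is positive. Equivalently, it is bounded below along some sequence $x\to0^+$ by $cx^k$, for some $c>0$ and $k\in\N_0$. By \eqref{tree}, $g_o$ is good, and if $g_s$ is good, then so is $w:=\langle g,v_s(\omega)\rangle$. We have
$$w^{(j)}(0)=\sum_{i:\,si\in T_\omega}2^{-i}g_{si}^{(j)}(0).$$
If $w$ is good, there is a least $j$ for which some term of this sum is nonzero. For that $j$ the sum is nonnegative, so some term is positive. Hence, whenever $g_s$ is good, there is $i$ such that $si\in T_\omega$ and $g_{si}$ is good.

Starting from $o$ and always choosing the least such $i$, we obtain a Borel map $\Omega\to\N^\N$ whose graph lies in $F$. This contradicts the choice of $F$. \qed
\end{proof}

The last two examples concern assertions (b) and (e). In both, $\varphi\geq0$ is any $C^\infty$ function on $\R\times\R^2$ that is convex in $y$ and has zero set $\gph M$. We use the fact that a finite convex function vanishing on a line is constant on each parallel line.

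\begin{example}
Let $M(x):=\R\times\{0\}$ for $x\leq0$ and $M(x):=\{0\}$ for $x>0$. This multifunction is usc and has (Q). For $s\geq1$ and $k\in\N$, convexity and Taylor's formula at $x=0$ give
$$0<s\,\varphi(1,(1,0))\leq\varphi(1,(s,0))\leq\max_{0\leq x\leq1}|\partial_x^k\varphi(x,(s,0))|.$$
So the linear growth in \eqref{estQ} is optimal for every $k$.

Moreover, $\varphi$ cannot be analytic in $(x,y)$ jointly outside the graph. Indeed, $\partial_{y_1}\varphi=0$ for $x<0$. Analyticity would extend this identity to the connected set $\{y_2>0\}$, and continuity would give $\varphi(1,(1,0))=\varphi(1,(0,0))=0$.
\end{example}

\begin{example}
Let $M(x):=\{y:y_2=xy_1\}$, and suppose that $D_y\varphi$ is bounded, as in (e). We have $\varphi(x,y)=g(x,y_2-xy_1)$, where $g(x,s):=\varphi(x,(0,s))$. Hence $\partial_x^k\varphi(0,y)$ is a polynomial in $y_1$ in which $y_1^k$ has coefficient $(-1)^k\partial_s^kg(0,y_2)$. The function $g(0,\cdot)$ is Lipschitz, nonnegative and vanishes only at $0$, so it is not a polynomial. The coefficient is therefore nonzero for some $y_2$, and the exponent $k$ in \eqref{estS} cannot be lowered.
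\end{example}

\section{Approximation of random multifunctions and integrands}\label{approx}

Here $(\Omega,\A,\mu)$ is complete and $\sigma$-finite, and $Z$ has a separating polynomial. Following \cite[Section 4]{GPV}, we approximate by sublevel sets of $\varphi$. Their sections now have real analytic boundaries.

\begin{corollary}
Let $M\colon\Omega\times Z\tto X$ be a random multifunction such that every $M_\omega$ has property {\rm(S)}. There are convex-valued random multifunctions $M^k$ whose graphs decrease to $\gph M_\omega$ for each $\omega$, and such that $M^k_\omega(x)$ has nonempty interior and real analytic (possibly empty) boundary for all $x$ in an open set containing $\dom M_\omega$.
\end{corollary}
\begin{proof}
Take $\varphi$ from Theorem \ref{main} and put $M^k_\omega(x):=\{y:\varphi_\omega(x,y)\leq1/k\}$. The map $\omega\tto\gph M^k_\omega$ is closed-valued and has measurable graph, so it is measurable by completeness. The set $\{x:\inf_y\varphi_\omega(x,y)<1/k\}$ is open and contains $\dom M_\omega$. For $x$ in this set, $M_\omega^k(x)$ has nonempty interior. At its boundary points, the convex function $\varphi_\omega(x,\cdot)$ equals $1/k$, so it is analytic there and has nonzero derivative. The analytic implicit function theorem completes the proof. \qed
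\end{proof}

In \cite[Theorem 4.3]{GPV}, upper semicontinuity of the partial conjugates is shown to suffice for monotone smooth approximation. The exact condition is the following.

\begin{theorem}
For a normal integrand $f\colon\Omega\times Z\times X\to\R$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item for every $\omega$, the multifunction $x\tto\epi f_\omega(x,\cdot)$ has property {\rm(S)};
\item $f$ is the pointwise limit of a nondecreasing sequence of normal integrands $f^k$ that are $C^\infty_{lb}$ in $(x,y)$ and convex in $y$.
\end{enumerate}
In that case, the functions $f^k_\omega(x,\cdot)$ can be taken real analytic on $X$.
\end{theorem}
\begin{proof}
Assume (i), and let $\varphi_\omega(x,y,s)$ be given by Theorem \ref{main} for the epigraphs. As a function of $s$, it is convex and vanishes exactly on $[f_\omega(x,y),+\infty)$. To the left of this interval, it has negative derivative and takes every positive value. Let $f^k_\omega(x,y)$ be the unique solution $s$ of $\varphi_\omega(x,y,s)=1/k$. Then $f^k$ increases to $f$. The equivalence
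$$f^k_\omega(x,y)\leq s\iff\varphi_\omega(x,y,s)\leq1/k$$
shows that $f^k$ is measurable in $\omega$ and convex in $y$. By the implicit function theorem, $f^k_\omega$ is $C^\infty$, and analytic in $y$. Its derivatives are polynomial expressions in $1/\partial_s\varphi_\omega$ and the derivatives of $\varphi_\omega$, so it is $C^\infty_{lb}$.

Assume (ii), and let $\bar s<f_\omega(\bar x,\bar y)$. Choose $k$ with $\bar s<f^k_\omega(\bar x,\bar y)$. Then the function $f^k_\omega(x,\bar y)+\langle D_yf^k_\omega(x,\bar y),y-\bar y\rangle-s$ gives \eqref{sep} at $(\bar x,(\bar y,\bar s))$. \qed
\end{proof}

\section{An Example in Optimization Theory}\label{optim}

\begin{example}[Two-stage programs with decision-dependent recourse]
On a complete probability space, consider the second-stage feasible set
$$M_\omega(x):=\{y\in\R^d:\langle w_i(\omega,x),y\rangle\leq h_i(\omega,x),\ i=1,\dots,N\},\qquad x\in\R^n.$$
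Suppose that the data are jointly measurable, that each $w_i$ is $C^\infty$ in $x$, and that each $h_i$ is upper semicontinuous in $x$. Then $M$ is a random multifunction. The rotating half-line and line of Section \ref{mainsec} are of this form, so \cite[Theorem 3.2]{GPV} does not apply in general.

Property (S), however, always holds. If $\langle w_i(\omega,\bar x),\bar y\rangle>c>h_i(\omega,\bar x)$, then $p(x):=(w_i(\omega,x),-c)$ satisfies \eqref{sep} near $\bar x$. By Theorem \ref{main}, the constraint $y(\omega)\in M_\omega(x)$ a.s.\ is equivalent to the single equation
$$\int_\Omega\varphi_\omega(x,y(\omega))\,d\mathbb P(\omega)=0,$$
whose integrand is smooth in $(x,y)$ and convex in $y$. Neither boundedness nor a constraint qualification is required.
\end{example}

\section{Concluding remarks}

Over a complete $\sigma$-finite measure space, the existence of a smooth, partially convex representation depends only on a local property of each realization, namely (S). When a representation exists, it can be made measurable, weakly sequentially continuous in $y$, and analytic in $y$ outside the graph. Under (Q), completeness is unnecessary and the derivatives grow at most linearly.

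When $Z$ is infinite-dimensional, the necessity of (S) refers to the class $C^\infty_{lb}$, which contains the integrands of \cite{GPV} and those constructed here. We have not characterized the multifunctions that can be represented by $C^\infty$ functions outside this class.

\end{document}
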